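# Deep Nets on Symmetric Data: Margin Maximization and a Sharp Threshold for Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin maximization and simplicity bias are two common explanations for the generalization of neural nets. Lyu, Li, Wang and Arora (2021) found a setting where they agree: on linearly separable data that are symmetric under $x\mapsto -x$, every global-max-margin two-layer net is a linear function. We ask whether this agreement survives depth. For ReLU nets of any depth $L\ge3$, the answer is governed by a constant that depends on neither depth nor dimension. If the data lie in the unit ball and have linear margin at least $1/\sqrt3$, every global-max-margin net is exactly linear. For each smaller margin, there are four points in the plane on which no such net is linear. At depth three, we give a necessary and sufficient condition for each individual dataset. We also show that, at depth three, $1/\sqrt3$ is the best constant that works for all Leaky ReLU slopes.

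## 1 Introduction

An overparameterized net can fit its training set in many ways, and much of deep learning theory asks which fit is preferred. For homogeneous nets, one answer is a large normalized margin. Once gradient flow fits the data, it converges in direction to a KKT point of the margin maximization problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Minimizers of the weakly regularized logistic loss approach the globally maximal margin (Wei et al., 2019). A second answer is *simplicity bias*, the tendency to choose a linear function when one suffices (Kalimeris et al., 2019; Shah et al., 2020).

Lyu et al. (2021, Theorem 4.2) proved that the two answers coincide for two-layer Leaky ReLU nets on linearly separable, symmetric data. Every global-max-margin net represents the max-margin linear classifier, however small the linear margin is. Their proof applies unchanged to ReLU.

That proof symmetrizes the net and uses two facts: symmetrization does not increase the norm, and the odd part of a two-layer net is linear. Neither fact holds at depth three. Deeper nets can represent nonlinear odd functions (Zhang et al., 2025), and their margin maximization problem has no apparent reduction to a convex program over neurons. This leaves a basic question: *when does symmetry force a deep max-margin net to be linear?*

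### 1.1 Our Contribution

Let the data lie in the unit ball and have linear margin $\gamma$. For ReLU nets of every depth $L\ge3$, we prove that **all global-max-margin classifiers are exactly linear if $\gamma\ge1/\sqrt3$** (Theorem 4.3). We also determine the maximal margin and the singular values of every layer. The theorem holds under a more general covariance condition, which allows arbitrarily small margins.

We then show that **the constant $1/\sqrt3$ is sharp at every depth $L\ge3$** (Theorem 4.4). The extremal dataset has four points, and we compute its exact advantage over linear nets as $L\to\infty$. At depth three, **one explicit inequality decides whether all maximizers are linear or none is** (Theorem 4.5). The same inequality is necessary at every larger depth.

For Leaky ReLU, we obtain bounds on the depth-three threshold that meet as the slope tends to zero (Theorem 6.1). For every slope and every $L\ge3$, a large margin forces a linear decision boundary, while a small margin can rule one out (Theorem 6.2).

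Our main tool bounds the outputs of a deep ReLU net at two inputs by a sum over its first-layer neurons (Lemma 5.1).

## 2 Related Works

**Linear Solutions of Margin Maximization.** Deep linear nets align with the max-margin separator (Ji and Telgarsky, 2019). For two-layer nonlinear nets, the solutions are understood on orthogonally separable data (Phuong and Lampert, 2021), symmetric data (Lyu et al., 2021) and nearly orthogonal data (Frei et al., 2023). KKT points of ReLU nets need not be even locally optimal (Vardi et al., 2022). We therefore bound the margin of all nets directly.

**Deep Nets on Symmetric Data.** Besides Lyu et al. (2021), the closest work is Zhang et al. (2025). They exhibit a nonlinear odd function of depth three, and Theorem 6.2(2) uses this idea. They also observe empirically that deep ReLU nets trained on linear targets develop a rank-one first layer and rank-two intermediate layers. We prove that all global maximizers have these ranks above the threshold, and that the first layer cannot have rank one in our example below it.

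**Depth and Low Rank.** Timor et al. (2023) bound the average ratio of spectral to Frobenius norm in deep max-margin nets. Ergen and Pilanci (2021) describe optimal deep ReLU nets for whitened or rank-one data through convex duality. Jacot (2023) relates the norm of a very deep net to a rank and a determinant. Our use of areas is in the spirit of that determinant, but gives exact statements at each finite depth.

## 3 Preliminaries

We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, applied entrywise to vectors. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

### 3.1 Linearly Separable and Symmetric Data

The dataset consists of the $n=2N$ examples $(z_i,+1)$ and $(-z_i,-1)$ for $i\in[N]$, where $\|z_i\|\le1$. We assume that the *linear margin*
$$\gamma:=\max_{\|w\|=1}\min_i\langle w,z_i\rangle$$
is positive, and denote its maximizer by $w^*$.

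The point of $\mathrm{conv}\{z_i\}$ closest to the origin is $\gamma w^*$. Let $\Lambda$ be the set of probability vectors $\lambda$ with $\sum_i\lambda_iz_i=\gamma w^*$. These are the normalized dual solutions of the linear SVM. Each is supported on the *support vectors*, meaning those $z_i$ with $\langle w^*,z_i\rangle=\gamma$.

### 3.2 Deep Nets and Margin Maximization

Let $\phi(t)=\max\{t,\alpha t\}$ with $\alpha\in[0,1)$. We consider
$$f_\theta(x)=W_L\,\phi(W_{L-1}\cdots\phi(W_1x))\in\mathbb R,$$
with arbitrary hidden widths $m_1,\dots,m_{L-1}\ge2$. The margin of the net is $q_{\min}:=\min_i\min\{f_\theta(z_i),-f_\theta(-z_i)\}$.

Call a net *normalized* if $\|W_l\|_F=1$ for all $l$. Let $\Gamma_L$ be the largest margin of a normalized net, and call a normalized net attaining it a *maximizer*. By homogeneity and the AM–GM inequality, the maximum of $q_{\min}/\|\theta\|^L$ is $L^{-L/2}\Gamma_L$. It is attained exactly at positive multiples of maximizers, so maximizers correspond to the global-max-margin directions of Lyu et al. (2021).

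We denote the rows of $W_1$ by $w_k$ and the columns of $W_2$ by $c_k$. For a normalized net, Cauchy–Schwarz gives
$$\sum_k\|c_k\|\|w_k\|\le1,\quad\text{with equality only if }\|c_k\|=\|w_k\|\text{ for all }k.\tag{1}$$

## 4 Deep ReLU Nets on Symmetric Data

In this section $\alpha=0$ and $L\ge3$. Take first-layer rows $\pm w^*/\sqrt2$, intermediate layers $I_2/\sqrt2$, and last layer $(1,-1)/\sqrt2$, padded with zeros. This net computes $2^{-L/2}\langle w^*,x\rangle$, so
$$\Gamma_L\ge2^{-L/2}\gamma.$$
No normalized net that is linear, or has a rank-one first layer, does better (Lemma A.3).

### 4.1 Maximizers are Linear above the Threshold

Our general condition asks that the support vectors can be paired so that their deviations from $\gamma w^*$ are small or partly cancel.

**Assumption 4.1 (Antithetic Pairing).** There is an exchangeable random pair $(z,z')$ whose common marginal belongs to $\Lambda$, such that
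$$C'\preceq0\qquad\text{and}\qquad 3C+C'\preceq4\gamma^2I.$$
Here $\xi=z-\gamma w^*$, $\xi'=z'-\gamma w^*$, $C=\mathbb E\,\xi\xi^\top$ and $C'=\mathbb E\,\xi\xi'^\top$.

**Lemma 4.2.** *Assumption 4.1 holds in each of the following cases:*

1. *$\gamma\ge1/\sqrt3$;*
2. *some $\lambda\in\Lambda$ has covariance $C\preceq\frac43\gamma^2I$;*
3. *$\langle z_i,z_j\rangle\ge-\gamma^2/6$ for all $i,j$.*

The third case includes all symmetric orthogonally separable datasets.

**Theorem 4.3.** *Suppose that $\gamma\ge1/\sqrt3$, or more generally that Assumption 4.1 holds. Then for every $L\ge3$, we have $\Gamma_L=2^{-L/2}\gamma$, and every maximizer satisfies*
$$f_\theta(x)=2^{-L/2}\langle w^*,x\rangle\qquad\text{for all }x\in\mathbb R^d.$$
*Its first layer has rank one. Each of $W_2,\dots,W_{L-1}$ has exactly two nonzero singular values, both equal to $1/\sqrt2$.*

### 4.2 The Threshold is Sharp at Every Depth

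Let $\mathcal S_\gamma$ be the four-point dataset generated by the unit vectors
$$z_1=\gamma(1,R),\qquad z_2=\gamma(1,-R),\qquad R:=\sqrt{1-\gamma^2}/\gamma.$$
Its linear margin is $\gamma$, and $\gamma<1/\sqrt3$ is equivalent to $R>\sqrt2$.

**Theorem 4.4.** *Let $0<\gamma<1/\sqrt3$, $L\ge3$ and $m_1\ge4$. On $\mathcal S_\gamma$,*
$$1<\frac{\Gamma_L}{2^{-L/2}\gamma}\le\frac{R}{(4(R^2-1))^{1/4}},$$
*and the ratio converges to the upper bound as $L\to\infty$. In particular, no maximizer is linear or has a rank-one first layer.*

The improving net uses the feature $|x_2|$. This feature is constant on the dataset and carries no information about the label. It adds output magnitude cheaply, while the feature $x_1$ decides which sign that magnitude receives. A two-layer net has no hidden layer in which to combine them.

### 4.3 An Exact Criterion at Depth Three

For a general dataset, define
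$$\rho:=\min_{\lambda\in\Lambda}\ \max_{\|w\|=1}\sqrt{\big(\mathbb E_{z\sim\lambda}\langle w,z\rangle_+\big)^2+\big(\mathbb E_{z\sim\lambda}\langle w,z\rangle_-\big)^2}.$$
Taking $w=w^*$ shows that $\rho\ge\gamma$.

**Theorem 4.5.**

1. *If $\rho=\gamma$ and $L=3$, every maximizer computes $2^{-3/2}\langle w^*,x\rangle$.*
2. *If $\rho>\gamma$, $L\ge3$ and $m_1\ge n+4$, then $\Gamma_L>2^{-L/2}\gamma$ and no maximizer is linear.*

## 5 Proof Sketch for Theorem 4.3

The proof has three steps. Full details are in Appendices A and B.

### 5.1 Step I: Each Layer Halves an Area

Follow two inputs through the net, and consider the area of the parallelogram spanned by their feature vectors. ReLU features are nonnegative, so the angle between them is at most $\pi/2$. On such a pair, a ReLU neuron can be imitated by a linear neuron of no larger norm. A linear map of unit Frobenius norm multiplies areas by at most $1/2$. This explains the factor $2^{-L/2}$ and why the threshold does not depend on $L$.

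### 5.2 Step II: Reduction to Single Neurons

For the first two layers, we bound the area by a nuclear norm and apply the triangle inequality. For $\tau\ge1$, define
$$\|(s,s')\|_\tau^2:=\frac{(s+s')^2}{2\tau}+\frac{\tau(s-s')^2}{2}.$$
The case $\tau=1$ is the Euclidean norm. Larger values are needed only for Theorem 4.4.

**Lemma 5.1 (Two-Point Inequality).** *For every normalized ReLU net of depth $L\ge3$, all inputs $x,x'$ and all $\tau\ge1$,*
$$\sqrt{f_\theta(x)_+\,f_\theta(x')_-}\le2^{-L/2}\sum_k\|c_k\|\,\big\|\big(\langle w_k,x\rangle_+,\langle w_k,x'\rangle_+\big)\big\|_\tau.$$

### 5.3 Step III: Choosing the Two Points

We average Lemma 5.1 over $(x,x')=(z,-z')$. The choice $z'=z$, which symmetry suggests, only reaches the threshold $1/\sqrt2$. To reach $1/\sqrt3$, we favor pairs of support vectors on opposite sides of $w^*$, with probabilities
$$\pi_{ij}=\lambda_i\lambda_j\Big(1-\frac{\langle\xi_i,\xi_j\rangle}{2\gamma^2}\Big),\qquad\xi_i:=z_i-\gamma w^*.\tag{2}$$
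Under this law, neuron $k$ contributes at most $\gamma\|c_k\|\|w_k\|$ to the sum on average. The equality cases then force every $w_k$ to be parallel to $w^*$.

## 6 Leaky ReLU Nets and Decision Boundaries

Write $\phi(t)=\beta t+\kappa|t|$, where $\beta=\frac{1+\alpha}2$ and $\kappa=\frac{1-\alpha}2$. Put $\chi:=\sqrt{\beta^4+\kappa^4}$.

**Theorem 6.1.** *Let $\alpha\in(0,1)$ and $L=3$.*

1. *Under Assumption 4.1, and in particular if $\gamma\ge1/\sqrt3$, every maximizer computes $\chi\langle w^*,x\rangle$.*
2. *If $\gamma<(2+\beta^4/\kappa^4)^{-1/2}$ and $m_1\ge4$, no maximizer on $\mathcal S_\gamma$ is linear.*

The bound in the second part tends to $1/\sqrt3$ as $\alpha\to0$. Hence no smaller constant works for all slopes.

A nonlinear function can still have a *linear decision boundary*, meaning that $\operatorname{sgn}f_\theta(x)=\operatorname{sgn}\langle v,x\rangle$ for some unit vector $v$ and all $x$. This weaker form of simplicity also depends on the margin.

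**Theorem 6.2.** *Let $\alpha\in[0,1)$ and $L\ge3$.*

1. *If $\gamma>1/\sqrt2$, every maximizer depends on $x$ only through $\langle w^*,x\rangle$, and so has a linear decision boundary.*
2. *Suppose all hidden widths are at least $6$. For every sufficiently small $\gamma$, depending only on $\alpha$ and $L$, there is a six-point dataset in $\mathbb R^3$ with linear margin $\gamma$ on which no maximizer has a linear decision boundary.*

## 7 Conclusions and Future Works

At depth two, symmetry alone makes max-margin nets linear. For deeper ReLU nets, the same guarantee holds over all datasets of margin $\gamma$ exactly when $\gamma\ge1/\sqrt3$.

Three questions remain open. We have not proved that $\rho=\gamma$ is sufficient for $L\ge4$. We have not determined the exact threshold for a fixed positive slope. Finally, our results describe global maximizers, and do not say which side gradient flow from small initialization takes when simplicity and margin disagree.

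## A Proof of the Two-Point Inequality

For vectors $h,h'$ with $2\times2$ Gram matrix $K$, let $A(h,h'):=\sqrt{\det K}$ be the area they span.

If $S$ is a positive definite $2\times2$ matrix with $S_{12}\le0$, then
$$s_+^\top Ss_+\le s^\top Ss\quad\text{for all }s\in\mathbb R^2,\quad\text{with equality only if }s\ge0.\tag{3}$$
Indeed, if $s_1\ge0>s_2$, the difference is $2S_{12}s_1s_2+S_{22}s_2^2>0$. The other cases are symmetric or immediate. This is the simplest instance of the Beurling–Deny criterion.

**Lemma A.1.** *Let $h,h'\ge0$ entrywise, $\|W\|_F=1$ and $\|u\|=1$. Then*
$$A\big((Wh)_+,(Wh')_+\big)\le\tfrac12A(h,h'),\qquad\langle u,h\rangle_+\langle u,h'\rangle_-\le\tfrac12A(h,h').$$
*If the first inequality is an equality and $A(h,h')>0$, then $W$ has exactly two nonzero singular values, both equal to $1/\sqrt2$.*

*Proof.* If $h,h'$ are linearly dependent, they are nonnegative multiples of one vector, and both left sides vanish. Otherwise let $S=K^{-1}$. Then $S_{12}\le0$, because $\langle h,h'\rangle\ge0$.

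For any vector $w$, put $s=(\langle w,h\rangle,\langle w,h'\rangle)$. Then $s^\top Ss$ is the squared norm of the projection of $w$ onto $\mathrm{span}(h,h')$. Let $K'$ be the Gram matrix of $(Wh)_+,(Wh')_+$. Summing (3) over the rows of $W$ gives $\operatorname{tr}(K^{-1}K')\le1$. By AM–GM, $\det K'\le\frac14\det K$.

In the equality case, all rows lie in $\mathrm{span}(h,h')$, no entry is clipped, and both eigenvalues of $K^{-1}K'$ equal $1/2$. These eigenvalues are then the squared nonzero singular values of $W$.

For the second inequality, take $w=u$ and suppose $s_1>0>s_2$. Then
$$1\ge s^\top Ss\ge S_{11}s_1^2+S_{22}s_2^2\ge2|s_1s_2|\sqrt{\det S}=\frac{2|s_1s_2|}{A(h,h')}.\qquad\square$$

Let $S_\tau$ be the matrix of the quadratic form $\|\cdot\|_\tau^2$. It has determinant $1$, equal diagonal entries that are at least $1$, and nonpositive off-diagonal entries.

**Lemma A.2.** *For arbitrary vectors $g,g'$, let $\nu=\|[g,g']S_\tau^{1/2}\|_*$. Then $A(g_+,g'_+)\le\nu^2/4$. If $\tau=1$, $\nu>0$ and equality holds, then $g_+$ and $g'_+$ are orthogonal and both have norm $\nu/2$.*

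*Proof.* Let $K$ and $K'$ be the Gram matrices of $(g,g')$ and $(g_+,g_+')$, and write $A=A(g,g')$. Squaring the sum of the two singular values gives
$$\nu^2=\operatorname{tr}(KS_\tau)+2A\ge4A.$$

**Case 1: $\langle g,g'\rangle\ge0$.** If $A=0$, then $A(g_+,g'_+)=0$. Otherwise let $Q=S_\tau+AK^{-1}$. This matrix is positive definite and has $Q_{12}\le0$. Moreover,
$$\operatorname{tr}(KQ)=\nu^2,\qquad\det Q=2+\operatorname{tr}(KS_\tau)/A=\nu^2/A.$$
By AM–GM and (3),
$$\sqrt{\det K'}\le\frac{\operatorname{tr}(K'Q)}{2\sqrt{\det Q}}\le\frac{\nu\sqrt A}{2}\le\frac{\nu^2}4.$$
For $\tau=1$, equality in the last step makes $K$, and hence $Q$, a multiple of the identity. Equality in the first step then gives $K'=\frac{\nu^2}4I$.

**Case 2: $\langle g,g'\rangle<0$.** Let $p,p',r,r'$ be the norms of $g_+,g'_+,g_-,g'_-$. Then $|\langle g,g'\rangle|\le pr'+p'r$, so
$$A^2\ge(p^2+r^2)(p'^2+r'^2)-(pr'+p'r)^2=(pp'-rr')^2.$$
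Also $\operatorname{tr}(KS_\tau)\ge\operatorname{tr}K$ in this case. Therefore
$$\nu^2\ge(p+p')^2+(r-r')^2\ge4pp'\ge4A(g_+,g'_+).$$
Equality forces $p=p'=\nu/2$ and $g_+\perp g'_+$. $\square$

**Proof of Lemma 5.1.** Let $g=W_2(W_1x)_+$ and $g'=W_2(W_1x')_+$. Apply Lemma A.1 to layers $3,\dots,L$, and then Lemma A.2:
$$f_\theta(x)_+f_\theta(x')_-\le2^{-(L-2)}A(g_+,g'_+)\le2^{-L}\big\|[g,g']S_\tau^{1/2}\big\|_*^2.\tag{4}$$
The matrix $[g,g']$ is the sum of the rank-one matrices $c_k\,(\langle w_k,x\rangle_+,\langle w_k,x'\rangle_+)$. The triangle inequality for the nuclear norm completes the proof. $\square$

**Lemma A.3.** *If a normalized ReLU net of depth $L\ge3$ is linear or has a rank-one first layer, then $q_{\min}\le2^{-L/2}\gamma$. If all $w_k$ are parallel to $w^*$ and $q_{\min}=2^{-L/2}\gamma$, then $f_\theta(x)=2^{-L/2}\langle w^*,x\rangle$.*

*Proof.* In each case $f_\theta(x)=F(\langle v,x\rangle)$ for a unit vector $v$ and a positively homogeneous function $F$. Lemma 5.1 with $(x,x',\tau)=(v,-v,1)$, together with (1), gives $F(1)_+F(-1)_-\le2^{-L}$.

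If the margin is positive, all $\langle v,z_i\rangle$ have the same sign, and we choose $v$ so that it is positive. Then
$$q_{\min}\le\gamma\min\{F(1),-F(-1)\}\le2^{-L/2}\gamma.$$
Equality forces $F(1)=-F(-1)=2^{-L/2}$. $\square$

## B Proofs for Linearity above the Threshold

**Proof of Lemma 4.2.** In case 1, fix $\lambda\in\Lambda$. On its support, $\|\xi_i\|^2\le1-\gamma^2\le2\gamma^2$. So the symmetric weights (2) are nonnegative. Their marginals are $\lambda$, because $\sum_j\lambda_j\xi_j=0$. They give
$$C'=-C^2/(2\gamma^2)\preceq0.$$
Each eigenvalue $c$ of $C$ is at most $2\gamma^2$, and hence
$$4\gamma^2-3c+\frac{c^2}{2\gamma^2}=\frac{(2\gamma^2-c)(4\gamma^2-c)}{2\gamma^2}\ge0.$$

In case 2, take $z$ and $z'$ independent, so that $C'=0$.

In case 3, note that $C\preceq\sum_i\lambda_iz_iz_i^\top$. The latter matrix has the same nonzero eigenvalues as $(\lambda_j\langle z_i,z_j\rangle)_{i,j\in\operatorname{supp}\lambda}$, whose absolute row sums are
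$$\gamma^2+2\sum_j\lambda_j\langle z_i,z_j\rangle_-\le\tfrac43\gamma^2.$$
So case 2 applies. $\square$

Now fix a pair as in Assumption 4.1. For a vector $w$, write
$$s=\langle w,z\rangle,\qquad s'=\langle w,z'\rangle,\qquad a=\frac{s+s'}2,\qquad b=\frac{s-s'}2.$$

**Lemma B.1.** *We have $\mathbb E[a^2+b^2/2]\le\gamma^2\|w\|^2$. If $\mathbb E b^2=0$, then $s=s'=\gamma\langle w,w^*\rangle$ almost surely.*

*Proof.* Since $\mathbb E\xi=0$,
$$\mathbb Ea^2=\gamma^2\langle w,w^*\rangle^2+\tfrac12w^\top(C+C')w,\qquad\mathbb Eb^2=\tfrac12w^\top(C-C')w.$$
Thus $\mathbb E[a^2+b^2/2]=\gamma^2\langle w,w^*\rangle^2+\frac14w^\top(3C+C')w$. Both $C$ and $C'$ annihilate $w^*$, which gives the first claim. Since $C'\preceq0$, the condition $\mathbb Eb^2=0$ implies $w^\top Cw=0$, which gives the second. $\square$

**Proof of Theorem 4.3.** Put $\psi(s,s')=\sqrt{(s_+)^2+(s'_-)^2}$. Checking signs gives
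$$\frac{\psi(s,s')+\psi(s',s)}2=\begin{cases}|a|,&ss'\ge0,\\ \sqrt{(a^2+b^2)/2},&ss'<0.\end{cases}\tag{5}$$
Both expressions are at most $\sqrt{a^2+b^2/2}$. Exchangeability, Jensen's inequality and Lemma B.1 therefore give $\mathbb E\psi(s,s')\le\gamma\|w\|$.

**The maximal margin.** Take a maximizer, and use the subscript $k$ for the quantities associated with $w=w_k$. Lemma 5.1 at $(z,-z')$ with $\tau=1$ gives, almost surely,
$$\gamma\le2^{L/2}\Gamma_L\le\sum_k\|c_k\|\psi_k.$$
By (1), the right side has expectation at most $\gamma$. Hence $\Gamma_L=2^{-L/2}\gamma$, and all the inequalities used are equalities for every pair of positive probability. In particular, $\|c_k\|=\|w_k\|$ and $\mathbb E\psi_k=\gamma\|w_k\|$ for all $k$.

**The first layer.** Fix a pair of positive probability, and let $g,g'$ be the second-layer preactivations at $z,-z'$. By equality in (4) and Lemma A.2,
$$g_+=\tfrac\gamma2u,\qquad g'_+=\tfrac\gamma2u'$$
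for orthonormal nonnegative vectors $u,u'$. Consequently,
$$\gamma=\langle u,g\rangle+\langle u',g'\rangle=\sum_k\big\langle c_k,(s_k)_+u+(s'_k)_-u'\big\rangle\le\sum_k\|c_k\|\psi_k=\gamma.$$
So $c_k=\|c_k\|\big((s_k)_+u+(s_k')_-u'\big)/\psi_k$ whenever $\psi_k>0$.

The supports of $u$ and $u'$ are disjoint, so $g\le0$ on the support of $u'$. It follows that
$$0\ge\langle u',g\rangle=\sum_{k:\psi_k>0}\|c_k\|\frac{(s_k)_+(s'_k)_-}{\psi_k}.$$
Thus $s_k>0>s'_k$ never occurs. By exchangeability, $s_ks'_k\ge0$ almost surely. Now (5) and Lemma B.1 give
$$\gamma^2\|w_k\|^2=(\mathbb E|a_k|)^2\le\mathbb Ea_k^2\le\gamma^2\|w_k\|^2-\tfrac12\mathbb Eb_k^2.$$
Hence $\mathbb Eb_k^2=0$ and $a_k=\gamma\langle w_k,w^*\rangle$. The first equality then reads $\|w_k\|=|\langle w_k,w^*\rangle|$. Every row of $W_1$ is therefore parallel to $w^*$, and Lemma A.3 identifies $f_\theta$.

**The other layers.** Write $W_1=v\,w^{*\top}$ with $\|v\|=1$. The first-layer features at $\pm w^*$ span area $\|v_+\|\|v_-\|\le1/2$, while $f_\theta(w^*)_+f_\theta(-w^*)_-=2^{-L}$. So Lemma A.1 holds with equality at every later layer. Its equality case gives the singular values. $\square$

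## C Proof of Sharpness

We prove Theorem 4.4. Divide the inputs by $\gamma$, so that the examples with label $y$ are $(y,\pm R)$.

**Upper bound.** Apply Lemma 5.1 to the pairs $((1,R),(-1,R))$ and $((1,-R),(-1,-R))$, and average. Consider a neuron $w=(p,q)$.

- If $|q|R\ge|p|$, it vanishes on one pair and is linear on the other. Its average $\tau$-norm is $\sqrt{q^2R^2/(2\tau)+\tau p^2/2}$.
- If $|q|R<|p|$, it is active at one point of each pair, with values $|p|\pm qR$. Its average $\tau$-norm is $|p|\sqrt{(\tau+1/\tau)/2}$.

For $\tau=\sqrt{R^2-1}>1$, both quantities are at most $\|w\|R/\sqrt{2\tau}$. Together with (1), this proves the upper bound.

**Construction.** We describe the construction for general $\alpha$, since Appendix E uses it too. Take first-layer rows $(p,0),(-p,0),(0,q),(0,-q)$, where $p>0$, $q\ge0$ and $p^2+q^2=1/2$.

Along $(1,-1,0,0)/\sqrt2$, the features of $(y,\pm R)$ have coordinate $\sqrt2\beta py$. Along $(1,1,0,0)/\sqrt2$ and $(0,0,1,1)/\sqrt2$, their coordinates are $\sqrt2\kappa p$ and $\sqrt2\kappa qR$. So there are orthonormal vectors $v_1,v_2$ along which the features of every example have coordinates $(P,yD)$, where
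$$P=\sqrt2\,\kappa\sqrt{p^2+q^2R^2},\qquad D=\sqrt2\,\beta p.$$
The layer with the two rows $(v_1\cos\omega\pm v_2\sin\omega)/\sqrt2$ has unit Frobenius norm. Its preactivations are
$$(P\cos\omega\pm yD\sin\omega)/\sqrt2.\tag{6}$$

**Lower bound.** Let $\alpha=0$ and $\ell=L-2$. Given $r\ge1$, choose $p^2=R^2/(2(R^2+r^2-1))$, so that $P/D=r$. Choose $\omega\in(0,\pi/2)$ with $\tan\omega=r^{1/\ell}$.

The entries of (6) are then nonnegative. In the basis $(1,\pm1)/\sqrt2$, the new features have coordinates $(P\cos\omega,yD\sin\omega)$. We can use $\ell$ such layers in succession, since the ratio of the coordinates' magnitudes after $j\le\ell$ layers is $r^{1-j/\ell}\ge1$.

Finish with the layer $(1,-1)/\sqrt2$. The margin is $D\sin^\ell\omega=P\cos^\ell\omega$, so its square is $PD(\sin\omega\cos\omega)^\ell$. In the original scale, this gives
$$\Big(\frac{\Gamma_L}{2^{-L/2}\gamma}\Big)^2\ge\frac{rR^2}{R^2+r^2-1}\,\Big(\cosh\frac{\ln r}{\ell}\Big)^{-\ell}.$$
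At $r=1$, the right side equals $1$ and has derivative $1-2/R^2>0$. This proves the strict inequality for every $L\ge3$. At $r=\sqrt{R^2-1}$, it tends to $R^2/(2\sqrt{R^2-1})$ as $\ell\to\infty$, matching the upper bound. Lemma A.3 gives the last assertion of the theorem. $\square$

## D Proof of the Exact Criterion

**Proof of Theorem 4.5(1).** Let $\lambda$ attain $\rho=\gamma$, and let $z\sim\lambda$. For a maximizer, put $\mu=\mathbb E(W_1z)_+$ and $\mu'=\mathbb E(W_1z)_-$. By the definition of $\rho$,
$$\mu_k^2+\mu_k'^2\le\gamma^2\|w_k\|^2,\qquad\text{and so}\qquad\|\mu\|\|\mu'\|\le\gamma^2/2.\tag{7}$$

Write $W_3=u^\top$. Let $U$ and $V$ consist of the rows $j$ of $W_2$ with $u_j>0$ and $u_j<0$, respectively. For $h\ge0$, we have $\langle v,h\rangle_+\le\langle v_+,h\rangle$. Dropping the neurons with $u_j<0$ therefore gives
$$q_{\min}\le\mathbb Ef_\theta(z)\le\sum_{j:u_j>0}u_j\langle(U_j)_+,\mu\rangle\le\|u_+\|\|U\|_F\|\mu\|.$$
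Similarly,
$$q_{\min}\le-\mathbb Ef_\theta(-z)\le\sum_{j:u_j<0}|u_j|\langle(V_j)_+,\mu'\rangle\le\|u_-\|\|V\|_F\|\mu'\|.$$
Multiplying gives $q_{\min}^2\le\frac12\cdot\frac12\cdot\frac{\gamma^2}2$. The linear net attains this value, so equality holds throughout.

Equality in the second chain makes each $V_j$ a positive multiple of $\mu'$. Equality in the first makes the dropped neurons vanish at $z$ almost surely. Hence $\langle\mu',\mu\rangle=0$, so $\mu_k\mu_k'=0$ for each $k$. Equality in (7) now gives
$$\gamma^2\|w_k\|^2=(\mu_k-\mu'_k)^2=\gamma^2\langle w_k,w^*\rangle^2.$$
Lemma A.3 completes the proof. $\square$

**Proof of Theorem 4.5(2).** Let $J$ index the support vectors. Consider the functions
$$x\mapsto o\langle w,x\rangle_++o'\langle w,x\rangle_-,\qquad\|w\|=1,\quad o,o'\ge0,\quad o^2+o'^2=1.$$
Their vectors of values on $\{z_i:i\in J\}$ have a compact convex hull. By the minimax theorem and Carathéodory's theorem, some convex combination $H$ of at most $N+1$ of these functions satisfies
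$$\sum_i\lambda_iH(z_i)\ge\rho\qquad\text{for all }\lambda\in\Lambda.$$
The set $\Lambda$ consists of the probability vectors on $J$ with $\sum_i\lambda_i\xi_i=0$. Linear programming duality therefore gives $v\perp w^*$ with
$$H(z_i)+\langle v,z_i\rangle\ge\rho\qquad\text{for all }i\in J.$$

For small $\varepsilon>0$, put $w_\varepsilon=w^*+\varepsilon v$ and
$$G(x)=\langle w_\varepsilon,x\rangle_+-\frac{2\varepsilon}\gamma\langle w_\varepsilon,x\rangle_-+\varepsilon H(x).$$
Since $0\le H(x)\le\|x\|$, for sufficiently small $\varepsilon$ we have
$$G(z_i)\ge\gamma+\varepsilon\rho,\qquad G(-z_i)\le0\qquad\text{for all }i\in[N].$$

We realize $x\mapsto(G(x),G(-x))$ as $W_2(W_1x)_+$ with at most $2+2(N+1)=n+4$ neurons:

- The neurons $\pm w_\varepsilon$ have outgoing vectors $(1,-2\varepsilon/\gamma)$ and $(-2\varepsilon/\gamma,1)$.
- A term of $H$ with weight $t$ contributes neurons $\pm w$, with outgoing vectors $\varepsilon t(o,o')$ and $\varepsilon t(o',o)$.

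Thus $M:=\sum_k\|c_k\|\|w_k\|=2(1+\varepsilon)+O(\varepsilon^2)$. Rescale each neuron so that $\|c_k\|=\|w_k\|$, which gives $\|W_1\|_F\|W_2\|_F=M$.

Normalize these two layers, and append the later layers of the linear net from Section 4. The result computes
$$2^{-(L-2)/2}M^{-1}\big(G(x)_+-G(-x)_+\big).$$
Its margin is at least
$$2^{-L/2}\,\frac{\gamma+\varepsilon\rho}{1+\varepsilon+O(\varepsilon^2)},$$
which exceeds $2^{-L/2}\gamma$ for small $\varepsilon$. By Lemma A.3, no maximizer is linear. $\square$

## E Proofs for Leaky ReLU Nets

The following lemma takes the place of (4) at depth three.

**Lemma E.1.** *Let $\|u\|=1$. For vectors $g,g'$, put $o=(g-g')/2$ and $e=(g+g')/2$. There is $t\in[-\frac12,\frac12]$ such that*
$$\tfrac{1-t}2\langle u,\phi(g)\rangle-\tfrac{1+t}2\langle u,\phi(g')\rangle\le\|[\beta o,\kappa e]\|_*.$$

*Proof.* Recall that $\phi(s)\ge\alpha s$. If $u_j\ge0$, replace $\phi(g'_j)$ by $\alpha g'_j$. If $u_j<0$, replace $\phi(g_j)$ by $\alpha g_j$. This can only increase the left side.

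The slopes now applied to $(g_j,g'_j)$ are $(1,\alpha)$, $(\alpha,1)$ or $(\alpha,\alpha)$. Write them as $d_j(\beta+\kappa\sigma_j,\beta-\kappa\sigma_j)$, with $\sigma_j\in\{1,-1,0\}$ and $0\le d_j\le1$. The left side is then at most the Frobenius inner product $\langle U,[\beta o,\kappa e]\rangle$, where $U$ has rows
$$d_ju_j\,(1,\sigma_j)\,T,\qquad T=\begin{pmatrix}1&-t\beta/\kappa\\-t\kappa/\beta&1\end{pmatrix}.$$

Let $c=\sum_ju_j^2\sigma_j\in[-1,1]$ and $B=\begin{pmatrix}1&c\\c&1\end{pmatrix}$, so that $U^\top U\preceq T^\top BT$. Choose $t=c\beta\kappa/(\beta^2+\kappa^2)$. With $\eta=\beta^2/(\beta^2+\kappa^2)$ and $\eta'=1-\eta$, multiplication gives
$$I-T^\top BT=c^2\begin{pmatrix}\eta'(2-\eta')&-c\eta\eta'\\-c\eta\eta'&\eta(2-\eta)\end{pmatrix}.$$
This matrix is diagonally dominant, hence positive semidefinite. So $U$ has operator norm at most $1$, and the claim follows from the duality of the operator and nuclear norms. $\square$

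**Proof of Theorem 6.1.** Apply Lemma E.1 to the second-layer preactivations at $z$ and $-z'$. The triangle inequality gives
$$\tfrac{1-t}2f_\theta(z)-\tfrac{1+t}2f_\theta(-z')\le\sum_k\|c_k\|\,\psi_\alpha(s_k,s_k'),\tag{8}$$
where
$$\psi_\alpha(s,s'):=\tfrac12\sqrt{\beta^2(\phi(s)-\phi(-s'))^2+\kappa^2(\phi(s)+\phi(-s'))^2}.$$
Let $\Psi=\frac12(\psi_\alpha(s,s')+\psi_\alpha(s',s))$, and keep the notation $a,b$ of Appendix B. We claim that
$$\Psi^2\le X_0:=\chi^2a^2+\beta^2\kappa^2b^2=\chi^2\big(a^2+\tfrac12b^2\big)-\tfrac12\alpha^2b^2.\tag{9}$$

The function $\Psi$ is even in both $a$ and $b$, so take $a,b\ge0$. If $b\ge a$, then $\Psi=\beta\sqrt{\beta^2a^2+\kappa^2b^2}$, and (9) holds.

If $b<a$, then $\Psi$ is the average of the two norms $\|a(\beta^2,\kappa^2)\pm b(\beta\kappa,\beta\kappa)\|$. Hence $\Psi^2$ is the larger root of
$$X^2-(\chi^2a^2+2\beta^2\kappa^2b^2)X+a^2b^2\beta^2\kappa^2(\beta^2+\kappa^2)^2.$$
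At $X_0$, this polynomial equals $\beta^4\kappa^4b^2(2a^2-b^2)\ge0$. Since $X_0$ is at least the average of the two roots, (9) follows.

Next, use (6) with $(\cos\omega,\sin\omega)$ proportional to $(\kappa P,\beta D)$, followed by the output layer $(1,-1)/\sqrt2$. If $\kappa P^2\le\beta D^2$, one preactivation is nonnegative and the other is nonpositive. The output at $(y,\pm R)$ is then
$$y\sqrt{\kappa^2P^2+\beta^2D^2}=y\sqrt{\chi^2+2q^2(\kappa^4R^2-\chi^2)}.\tag{10}$$
The condition holds for all small $q$, because $\kappa<\beta$. Taking $q=0$, with $w^*$ in place of the first coordinate vector, gives a normalized net of width two that computes $\chi\langle w^*,x\rangle$.

**Part 1.** By (8), (9), Lemma B.1 and (1), every normalized net has $q_{\min}\le\chi\gamma$. A maximizer therefore attains equality throughout. As $\alpha>0$, (9) forces $\mathbb Eb_k^2=0$ for all $k$. Lemma B.1 then gives $\Psi_k=\chi\gamma|\langle w_k,w^*\rangle|$, which must equal $\chi\gamma\|w_k\|$. So $f_\theta$ depends only on $\langle w^*,x\rangle$.

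Both weights $(1\pm t)/2$ in (8) are positive. Equality thus gives $f_\theta(z)=-f_\theta(-z')=\chi\gamma$, and homogeneity identifies $f_\theta$.

**Part 2.** Inequality (8) holds for arbitrary inputs. Taking $z=z'$ to be a unit vector shows that a normalized linear net has slope at most $\chi$, and so has margin at most $\chi\gamma$. The hypothesis on $\gamma$ says that $\kappa^4R^2>\chi^2$. Hence (10) gives a larger margin for small $q>0$. $\square$

**Proof of Theorem 6.2.** For part 1, let $\Gamma^{(1)}>0$ be the maximal margin of normalized nets with the same hidden widths on the one-dimensional dataset $\{(1,1),(-1,-1)\}$. Composing such a net with $\langle w^*,\cdot\rangle$ gives $\Gamma_L\ge\gamma\Gamma^{(1)}$.

Restricting any normalized net to the line through $z_i$ gives $q_{\min}\le\Gamma^{(1)}\|W_1z_i\|$. So for $z\sim\lambda\in\Lambda$, with covariance $C$, every maximizer satisfies
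$$\gamma^2\le\mathbb E\|W_1z\|^2=\gamma^2\|W_1w^*\|^2+\operatorname{tr}(W_1CW_1^\top).$$
Since $Cw^*=0$ and $\operatorname{tr}C\le1-\gamma^2<\gamma^2$, this forces all rows of $W_1$ to be parallel to $w^*$.

For part 2, let $e_1,e_2,e_3$ be unit vectors in $\mathbb R^3$ at mutual angles $2\pi/3$, and let $e_0$ be a unit normal to their plane. Take $z_j=\gamma e_0+\sqrt{1-\gamma^2}\,e_j$ for $j=1,2,3$. The linear margin is $\gamma$. With $s_j=\langle e_j,x\rangle$, define
$$F(x):=\max_js_j+\min_js_j=2s_3+\big(s_2-s_3+(s_1-s_2)_+\big)_+-\big(s_3-s_2+(s_2-s_1)_+\big)_+.$$
This function is odd, and $F(z_j)=\frac12\sqrt{1-\gamma^2}$. We have $s_1+s_2+s_3=0$ and
$$t_+=\frac{\phi(t)+\alpha\phi(-t)}{1-\alpha^2},\qquad t=\frac{\phi(t)-\phi(-t)}{1+\alpha}.$$
So $F$ is computed by a depth-$L$ net with hidden widths $4,6,2,\dots,2$. Normalizing it gives $\Gamma_L\ge c\sqrt{1-\gamma^2}$, where $c>0$ depends only on $\alpha$ and $L$.

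Every normalized net is $1$-Lipschitz. If it has positive margin and linear decision boundary $v^\perp$, its margin is therefore at most $\min_j\langle v,z_j\rangle\le\gamma$. For small $\gamma$, this is less than $\Gamma_L$. $\square$
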